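# ADAPTIVE ESTIMATION FOR CENSORED LIFETIMES WHEN THE UNKNOWN SAMPLING BIAS MAY VANISH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifetimes collected through a Lexis diagram are right-censored and biased by an unknown weight function. We estimate their hazard rate and density on a compact interval where the hazard rate is bounded, with no lower bound on the weight or on the probability of remaining in follow-up. A data-driven estimator satisfies an $\mathbb L^2$ oracle inequality whose constants do not depend on the sampling design. For each fixed design with independent follow-up that is not almost surely zero, we determine up to constants the minimax risk over Besov-type classes and the cost of adaptation. We also decide exactly when the classical variance term $m/n$ is attainable. For such a design, not knowing the bias costs only a constant factor. This fails for shrinking follow-up: for a density of regularity $\alpha$ under length bias, knowing the bias improves the order of the minimax risk exactly when the follow-up duration is $o(n^{-2/(2\alpha+3)})$.

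AMS Classification: 62G07; 62N02; 62C20.

**Keywords.** Adaptive estimation. Length bias. Right-censoring. Hazard rate. Lexis diagram. Oracle inequality. Minimax risk.

## 1. Introduction

We observe $n$ independent lifetimes which have been selected with a probability proportional to an unknown weight $w$, and then right-censored. The functions to be recovered are the density $f$ and the hazard rate $\lambda$ of the unselected lifetimes on $A=[0,1]$. Accuracy is measured by the mean integrated squared error (MISE).

For censored data, Reynaud-Bouret (2006) and Comte *et al.* (2011) prove oracle inequalities by model selection. Their bounds in the ordinary $\mathbb L^2$ norm require the probability of being at risk to be bounded below. Baraud & Birgé (2009) use a loss weighted by the exposure, which discounts poorly observed ages. For biased data, exact minimax constants are given by Efromovich (2004) for a known weight, and by Efromovich & Chu (2018) for the hazard rate under left truncation. Both concern situations where the usual rate $n^{-2\alpha/(2\alpha+1)}$ is preserved.

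An unknown bias can be handled in the Lexis diagram model of Keiding (1990) and Lund (2000). In this model, Brunel, Comte & Guilloux (2008, Theorem 3.1) obtain, for $g=\lambda$ or $g=f$,

$$\mathbb E\|\hat g-g\|^2\le C_g\inf_m\Big(\|g-g_m\|^2+\frac mn\Big)+\frac{C'_g\sqrt{\ln n}}{n}.\tag{1}$$

Here $g_m$ is a trigonometric projection, and the models have dimension of order at most $\sqrt n$. They assume that $f$ is bounded, and that $w$ and the survival functions of the lifetime and of the censoring time are bounded below on $A$. This excludes length bias $w(x)=x$ and every cross-sectional study. It also excludes every study whose follow-up is shorter than the age range $A$.

Vanishing designs have been studied in regression. Gaïffas (2005) treats pointwise loss. The work closest to ours is that of Antoniadis *et al.* (2014), who obtain adaptive $\mathbb L^2$ rates, optimal up to logarithmic factors, for a known design density with isolated zeros of polynomial or exponential order. In our problem the exposure is unknown, has no prescribed shape, and depends on the deaths. Moreover, an error at a poorly observed age affects the estimate of $f$ at all later ages.

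We keep only the assumption that $\lambda$ is bounded on $A$, and prove the following.

* A data-driven estimator satisfies an oracle inequality with constants free of the design (Theorem 3.1). Under the assumptions of (1), it gives (1) without the remainder and without the restriction on the dimension.
* For each fixed design with independent, nonzero follow-up, the resulting rates are the optimal adaptive rates over Besov-type classes, even among estimators that know the design (Theorem 4.1). This yields a necessary and sufficient condition for (1) to be attainable uniformly over bounded hazard rates (Corollary 4.1).
* For the density under length bias, we compute the price of not knowing the bias as a function of a deterministic follow-up duration (Theorem 5.1). It can be a power of $n$.

Our estimator is not that of Brunel *et al.* (2008). We do not obtain exact constants, and we do not study its computation.

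Section 2 presents the model and Section 3 the estimator and its risk bound. Optimality is treated in Section 4 and examples in Section 5. Section 6 contains the proofs.

## 2. Bias and censoring model

### 2.1. The sampling model.

Births form a Poisson process with intensity $\varphi$. Lifetimes are independent, with density $f$, survival function $\bar F$ and hazard rate $\lambda=f/\bar F$. Given a Borel set $\mathcal S$ of the Lexis diagram, an individual born at time $\sigma$ enters the study, if still alive, at age
$$a(\sigma)=\inf\{y\ge0:(\sigma+y,y)\in\mathcal S\}.$$
Given their number $n$, the selected pairs $(\sigma_i,X_i)$ are i.i.d. with density $\mu^{-1}\varphi(\sigma)f(x)\mathbf 1_{\{a(\sigma)\le x\}}$, where $0<\mu<\infty$ is the normalizing constant. Thus $X_i$ has density $wf/\mu$, with
$$w(x)=\int\mathbf 1_{\{a(\sigma)\le x\}}\varphi(\sigma)\,d\sigma .$$

The follow-up times $C_i\ge0$ are i.i.d. and independent of these pairs, and $\bar H(y)=\mathbb P(C_i\ge y)$. With $a_i=a(\sigma_i)$, we observe
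$$\sigma_i,\qquad a_i,\qquad Z_i=X_i\wedge(a_i+C_i),\qquad\delta_i=\mathbf 1_{\{X_i\le a_i+C_i\}},\qquad i=1,\dots,n.$$

For example, a time-window study over $[t_1,t_2]$ has $w(x)=\int_{t_1-x}^{t_2}\varphi$. It is *cross-sectional* if $t_1=t_2$. Then $w(0)=0$, and a constant birth intensity produces length bias.

### 2.2. Counting processes.

The number of observed deaths, the number at risk and the probability of being at risk are
$$D(x)=\sum_{i=1}^n\delta_i\mathbf 1_{\{Z_i\le x\}},\qquad O(x)=\sum_{i=1}^n\mathbf 1_{\{a_i\le x\le Z_i\}},\qquad\Phi(x)=\mathbb P(a_1\le x\le Z_1).$$

**Lemma 2.1.** *1) For a suitable filtration, $D$ is a counting process with predictable intensity $O\lambda$. The variable $O(x)$ is binomial with parameters $n$ and $\Phi(x)$.*

*2) We have $\Phi=\bar F\Psi/\mu$, where $\Psi(x)=\int_{[0,x]}\bar H(x-a)\,dw(a)$.*

*3) If $x\le y\le z$ and $w(z)<\infty$, then*
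$$\bar H(z-x)\,(w(z)-w(x))\le\Psi(z)\quad\text{and}\quad\Psi(y)\le\Psi(x)+w(z)-w(x).$$

The design enters the risk bounds through the increasing rearrangement of $\Phi$,
$$\Phi^*(u)=\inf\{b:|\{x\in A:\Phi(x)\le b\}|\ge u\},\qquad0<u\le1,$$
where $|\cdot|$ is Lebesgue measure. We set $1/0=\infty$.

## 3. Estimation procedure

### 3.1. Assumption on the model.

Throughout, we assume that for some $M\ge2$,
$$\lambda(x)\le M\quad\text{for all }x\in A.\tag{2}$$
Such an $M$ exists if and only if $f$ is bounded on $A$ and $\bar F(1)>0$. The estimator of this section does not use $M$.

### 3.2. Description of the approximation spaces.

Integrals are over $A$ unless otherwise indicated, and $\|\cdot\|$ is the norm of $\mathbb L^2(A)$. Let $(S_m)_{m\ge1}$ be nested spaces, and let $\gamma_m$ be the orthogonal projection of a function $\gamma$ on $S_m$. We use a constant $\kappa\ge8$, finite-dimensional spaces $S'_m$ and linear operators $P_m,Q_m$ with values in $S'_m$, such that:

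(S1) $\|t\|_\infty^2\le\kappa m\|t\|^2$ for $t\in S'_m$;

(S2) $P_m$ has a symmetric kernel with values in $[0,\kappa m]$, and $P_m1=1$;

(S3) $|Q_m\gamma|\le\kappa P_m|\gamma|$ and $\|\gamma-Q_m\gamma\|\le\|\gamma-\gamma_m\|$.

We work with either of the following collections.

**[T]** $S_m$ is spanned by the first $m$ functions of the trigonometric basis. Let $\mathsf F_k$ be the Fejér operator, whose multipliers are $(1-|j|/k)_+$ and whose kernel takes values in $[0,k]$. Take $S'_m=S_{4m}$, $Q_m=2\mathsf F_{2m}-\mathsf F_m$, $P_m=(2\mathsf F_{2m}+\mathsf F_m)/3$ and $\kappa=8$.

**[P]** $S_m=S'_m$ consists of the piecewise polynomials of degree less than $d$ on $2^{\lfloor\log_2m\rfloor}$ equal cells. Take for $Q_m$ the orthogonal projection, for $P_m$ the averaging over cells, and $\kappa=8\vee d^2$.

### 3.3. Definition of the estimators.

Put $\iota=0$ if $g=\lambda$ and $\iota=1$ if $g=f$. With $I\gamma(x)=\int_0^x\gamma$ and $B_\gamma=1-\iota I\gamma$, we have $g=\lambda B_g$ in both cases.

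An *index* is a pair $p=(m,s)$, where $m\ge1$ is an integer and $s\ge m$. It discards the ages at which fewer than $s$ individuals are at risk. Set
$$J_s=\mathbf 1_{\{O\ge s\}},\qquad E_s=\{x\in A:O(x)<s\},\qquad d\hat\Lambda_s=\frac{J_s}{O}\,dD,\qquad v_p=\frac{mJ_s}{O}\in[0,1],$$
with $J_s/O=0$ on $E_s$. Given a finite family $\mathcal P$ of indices and weights $\ell_p\ge1$, the penalty is
$$\mathrm{pen}(p)=\Big(|E_s|-\frac1{2\kappa m}\Big)_++\int v_p+\frac{\ell_p}{s}.$$
A discarded set of measure $1/(2\kappa m)$ is free of charge. By (S1), it carries at most half of the squared norm of an element of $S'_m$. This is the recovery principle of Donoho & Stark (1989).

Let $T_m=\{t\in S'_m:\|t\|_\infty\le1\}$. The unknown bound $M$ is replaced by
$$\hat K=\kappa(\hat K_0+3),\qquad\hat K_0=\max_{p\in\mathcal P}\ \sup_{t\in T_m,\,t\ge0}\ \frac{\int t\,d\hat\Lambda_s}{\int t+\mathrm{pen}(p)}.$$
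The set of candidates is $\mathcal C=\{\gamma:0\le\gamma\le\hat K,\ B_\gamma(1)\ge0\}$. Let $\mathcal W$ be the set of continuous nonincreasing functions from $A$ to $[0,1]$. For $\gamma\in\mathcal C$, define
$$\mathrm{fit}(\gamma)=\sup_{p\in\mathcal P,\,t\in T_m,\,\rho\in\mathcal W}\Big[\int t\rho\,(B_\gamma\,d\hat\Lambda_s-\gamma J_s\,dx)-3\hat K\big(\|t\|^2+\mathrm{pen}(p)\big)\Big]_+,$$
$$\mathrm{cost}(\gamma)=\min_{p\in\mathcal P}\big\{\|\gamma-\gamma_m\|^2+\mathrm{pen}(p)\big\}.$$

The estimator $\hat g$ is a candidate for which $\mathrm{fit}+\mathrm{cost}$ is at most twice its infimum over $\mathcal C$. This criterion is $\mathbb L^2$-continuous with a positive infimum. A measurable choice is therefore the first such candidate in a fixed list of the rational step functions. The principle of seeking a simple function that passes a family of residual tests is classical; see Davies & Kovac (2001).

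Unless otherwise stated, we take
$$\mathcal P=\{(m,s):m,s\in\{1,2,4,\dots\},\ m\le s\le n\},\qquad\ell_p=3\ln(emn/s).\tag{3}$$

### 3.4. MISE bounds for the hazard rate and the density.

**Theorem 3.1.** *Assume (2) and let $g=\lambda$ or $g=f$. There are constants $C,c>0$, depending only on $M$ and $\kappa$, such that $\mathbb E\|\hat g-g\|^2\le C$ and, for all $n\ge1$, $m\ge1$ and $u\in(0,1]$,*
$$\mathbb E\|\hat g-g\|^2\le C\left\{\|g-g_m\|^2+\Big(u-\frac cm\Big)_++\frac mn\int_u^1\frac{dy}{\Phi^*(y)}+\frac{1+\ln\big(n\wedge\frac m{\Phi^*(u)}\big)}{n\Phi^*(u)}\right\}.\tag{4}$$

The parameter $u$ is the measure of the set of ages that is given up. The proof uses only part 1) of Lemma 2.1. The theorem therefore remains true if $C_i$ and $X_i$ are merely independent given $\sigma_i$, as when follow-up stops at a fixed calendar date.

**Corollary 3.1.** *Assume (2) and $\mathcal I=\int\Phi^{-1}\ln(e/\Phi)<\infty$. Then, with $C$ depending only on $M$ and $\kappa$,*
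$$\mathbb E\|\hat g-g\|^2\le C\inf_{m\ge1}\Big(\|g-g_m\|^2+\mathcal I\,\frac mn\Big).$$

Under the assumptions of Brunel *et al.* (2008), $\Phi$ is bounded below, so the corollary with collection [T] implies a bound of the form (1).

## 4. Optimality

A *design* consists of $\mathcal S$, $\varphi$, $\bar H$ and the hazard rate on $(1,\infty)$. Together with $g$ on $A$, it determines the law of the data. For $\alpha,R>0$, with $\alpha\le d$ in case [P], let
$$\mathcal G=\{g:\ (2)\text{ holds and }\|g-g_m\|\le Rm^{-\alpha}\text{ for all }m\ge1\}.$$
In case [T], the approximation condition defines a ball of the periodic Besov space $B^\alpha_{2,\infty}$.

Fix a design. The maximal risks of an estimator $\tilde g$ with known and with unknown bias are
$$\mathcal R_{\rm k}(\tilde g)=\sup_{g\in\mathcal G}\mathbb E_{g,\varphi}\|\tilde g-g\|^2,\qquad\mathcal R_{\rm u}(\tilde g)=\sup_{g\in\mathcal G}\ \sup_{\varphi/2\le\varphi'\le2\varphi}\mathbb E_{g,\varphi'}\|\tilde g-g\|^2.$$

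The subscript $0$ refers to the pair $(g^0,\varphi)$, where $g^0\equiv1/2$ on $A$. Under (2) we have $e^{-M}\bar F_0\le\bar F\le2\bar F_0$. By Lemma 2.1, for all pairs $(g,\varphi')$ above,
$$\Phi_0/(8e^M)\le\Phi\le8e^M\Phi_0.\tag{5}$$
For $\ell\ge1$, define
$$r_n(\alpha,\ell)=1\wedge\inf_{m\ge1,\ 0<u\le1}\left\{m^{-2\alpha}+\Big(u-\frac1m\Big)_++\frac mn\int_u^1\frac{dy}{\Phi_0^*(y)}+\frac{\ell}{n\Phi_0^*(u)}\right\}.\tag{6}$$

The lower bounds involve an integer $N$ satisfying one of the conditions
$$\Phi_0(y)\le N\max(\Phi_0(x),\Phi_0(z))\quad\text{for }x\le y\le z\text{ in }A\text{ with }z-x\le1/N,\tag{7}$$
$$\bar H(1/N)\ge4/N.\tag{8}$$
Every design whose follow-up is not almost surely zero satisfies (8) for large $N$. Moreover, (8) implies (7). Indeed, Lemma 2.1 gives $\Psi(y)\le\Psi(x)+N\Psi(z)/4$, while $N\ge4$ and $1/2\le\bar F_0\le1$ on $A$.

**Theorem 4.1.** *Let $g=\lambda$ or $g=f$, and consider any design and any $n\ge1$. Below, $C$ depends only on $\alpha,R,M$ and the collection of spaces, and $c>0$ depends in addition on $N$.*

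*1) The estimator of Section 3.3 satisfies $\mathcal R_{\rm u}(\hat g)\le C\,r_n(\alpha,1+\ln n)$.*

*2) There is an estimator $\check g$, which uses $\alpha$ and $M$ but not the design, such that $\mathcal R_{\rm u}(\check g)\le C\,r_n(\alpha,1)$.*

*3) Under (7), for every estimator $\tilde g$ and every $\ell\ge1$,*
$$\mathcal R_{\rm u}(\tilde g)+e^\ell\,\mathbb E_0\|\tilde g-g^0\|^2\ge c\,r_n(\alpha,\ell).\tag{9}$$
*Under (8), the same holds with $\mathcal R_{\rm k}$ in place of $\mathcal R_{\rm u}$.*

Consider a fixed design satisfying (8). Taking $\ell=1$ shows that the minimax risk is of order $r_n(\alpha,1)$, whether or not the bias is known.

The logarithm in 1) is the cost of adaptation. To see this, distinguish in (6) the cases $m\le4$, $u\ge1/2$ and the remaining one. This gives
$$r_n(\alpha,1)\ge c_\alpha\big(1\wedge q^{-2\alpha/(2\alpha+1)}\big)\quad\text{whenever }n\Phi_0\le q\text{ on }A,\tag{10}$$
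and $q=n$ is always allowed. Now take $\ell$ to be a small multiple of $\ln n$ in (9). It follows that any estimators with risk $O(1/n)$ at the constant function $g^0$ have maximal risk of order at least $r_n(\alpha,\ln n)$. By (4) with $m=1$, the estimator $\hat g$ has risk $O(1/n)$ at $g^0$ whenever $\Phi_0>0$ almost everywhere.

We can also identify the designs for which (1) is possible.

**Corollary 4.1.** *Fix $M\ge2$ and a design whose follow-up is not almost surely zero. There exist estimators satisfying (1) for all $n$ and all $g$ obeying (2), with constants independent of $n$ and $g$, if and only if*
$$\int_0^1\frac{dx}{\Phi_0(x)}<\infty\qquad\text{and}\qquad\inf_{0<u\le1}\frac{\Phi_0^*(u)}{u\ln(e/u)}>0.$$
*In that case $\hat g$ satisfies (1) without its last term.*

## 5. Examples

### 5.1. Power bias.

We write $\asymp$ for equality up to constant factors.

**Proposition 5.1.** *Fix a design with $\bar H(1)>0$ and $w(x)\asymp x^\beta$ on $A$. Uniformly in $n\ge2$ and $1\le\ell\le1+\ln n$,*
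$$r_n(\alpha,\ell)\asymp\begin{cases}n^{-2\alpha/(2\alpha+1)}&\text{if }0\le\beta<1,\\(\ln n/n)^{2\alpha/(2\alpha+1)}&\text{if }\beta=1,\\n^{-2\alpha/(2\alpha\beta+1)}&\text{if }\beta>1,\ \alpha<1/2,\\(\ell/n)^{2\alpha/(2\alpha+\beta)}&\text{if }\beta>1,\ \alpha\ge1/2.\end{cases}$$

Length bias is thus the critical case. Its minimax rate contains a logarithm, and $\hat g$ attains it. Adaptation changes the rate only in the last line. The exponent of that line appears in regression in Antoniadis *et al.* (2014). A logarithmic cost of $\mathbb L^2$ adaptation was found by Tsybakov (2000) in some inverse problems.

### 5.2. Short follow-up and the price of an unknown bias.

Consider a cross-sectional study with $\varphi\equiv1$, so that $w(x)=x$. Let the hazard rate be $1$ on $(1,\infty)$, and let $C_i\equiv\varepsilon\in(0,1]$. The duration $\varepsilon$ may depend on $n$.

**Theorem 5.1.** *For this design and $g=f$, uniformly in $n\ge2$ and $\varepsilon\in(0,1]$,*
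$$\inf_{\tilde f}\mathcal R_{\rm u}(\tilde f)\asymp r_{n,\varepsilon}:=1\wedge\Big(\frac{1/\varepsilon+\ln n}{n}\Big)^{\frac{2\alpha}{2\alpha+1}},\qquad\inf_{\tilde f}\mathcal R_{\rm k}(\tilde f)\asymp r_{n,\varepsilon}\wedge n^{-\frac{2\alpha}{2\alpha+3}}.$$
*The estimator of Section 3.3 attains the order $r_{n,\varepsilon}$ whenever $n\varepsilon\ge(\ln n)^{2\alpha+1}$.*

The ratio of the second risk to the first tends to zero if and only if $\varepsilon=o(n^{-2/(2\alpha+3)})$. In that range, a known bias allows $f$ to be estimated from the ages at entry alone, as in the current-duration approach of Keiding *et al.* (2002).

## 6. Proofs

The value of $C$ may change from line to line. In Sections 6.2–6.4 it depends only on $M$ and $\kappa$.

### 6.1. Proof of Lemma 2.1.

*Proof of 1).* Let $\mathcal F_x$ be generated by all the $(\sigma_i,C_i)$ and by the $\mathbf 1_{\{X_i\le y\}}$, $y\le x$. Given $\mathcal F_0$, the $X_i$ are independent with hazard rates $\lambda\mathbf 1_{[a_i,\infty)}$. Hence $\mathbf 1_{\{X_i\le x\}}$ has intensity $\lambda(x)\mathbf 1_{\{a_i\le x\le X_i\}}$. Integrate the predictable process $\mathbf 1_{\{x\le a_i+C_i\}}$ against it and sum over $i$. The binomial law follows from independence.

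*Proof of 2).* The age at entry has law $\bar F(a)\,dw(a)/\mu$. Given $a_1=a\le x$, the probability of being at risk at age $x$ is $\bar H(x-a)\bar F(x)/\bar F(a)$.

*Proof of 3).* For the first inequality, restrict the integral defining $\Psi(z)$ to $(x,z]$. For the second, split the integral defining $\Psi(y)$ at $x$, and use that $\bar H$ is nonincreasing and at most $1$. $\square$

### 6.2. Two probabilistic lemmas.

Write $\nu_s(t)=\int t\,(d\hat\Lambda_s-\lambda J_s\,dx)$. The first lemma combines the method of mixtures (de la Peña *et al.*, 2004) with Gaussian smoothing as in Catoni & Giulini (2017).

**Lemma 6.1.** *For each index $p=(m,s)$ there is a random variable $W_p\ge0$, with $\mathbb P(W_p>z)\le e^{-z}$, such that for all $t\in T_m$ and $\rho\in\mathcal W$,*
$$|\nu_s(t\rho)|\le\int(t^2+2v_p)\lambda\rho+\frac\kappa2\|t\|^2+\frac{W_p}s.\tag{11}$$

*Proof.* For $\vartheta\in S'_m$, put $h_\vartheta=sJ_s\vartheta/O$ and
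$$\mathcal L_y(\vartheta)=\exp\Big(\int_0^yh_\vartheta\,dD-\int_0^y(e^{h_\vartheta}-1)O\lambda\,dx\Big).$$
Since $h_\vartheta$ is bounded and predictable, this is a positive martingale starting from $1$. It is bounded by $\exp(n\|\vartheta\|_\infty+nM)$.

Let $\pi_t$ be the Gaussian law on $S'_m$ with mean $t$ and covariance $(\kappa s)^{-1}\mathrm{Id}$. Then $\int\mathcal L_y\,d\pi_0$ is a positive right-continuous martingale starting from $1$. By the maximal inequality, $W_p=\ln\sup_{y\le1}\int\mathcal L_y\,d\pi_0$ has the stated tail. The Kullback divergence of $\pi_t$ from $\pi_0$ is $\kappa s\|t\|^2/2$, so Jensen's inequality gives, for all $t$ and $y$,
$$\int\ln\mathcal L_y\,d\pi_t\le W_p+\kappa s\|t\|^2/2.$$

Let $t\in T_m$. Under $\pi_t$, the variable $h_\vartheta(x)$ is Gaussian with mean $b=sJ_st/O\in[-1,1]$. By (S1), its variance satisfies $\tau\le smJ_s/O^2\le1$. The left side above equals
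$$s\,\nu_s(t\mathbf 1_{[0,y]})-\int_0^y(e^{b+\tau/2}-1-b)\,O\lambda\,dx,$$
and $e^{b+\tau/2}-1-b\le b^2+2\tau$ on this range. Dividing by $s$ bounds $\nu_s(t\rho)$ as in (11) for $\rho=\mathbf 1_{[0,y]}$. Every $\rho\in\mathcal W$ is a mixture of these indicators with total mass $\rho(0)\le1$. Finally, replace $t$ by $-t$. $\square$

With $M_1=2M+\kappa$, inequality (11) implies
$$|\nu_s(t\rho)|\le M_1\big(\|t\|^2+\mathrm{pen}(p)\big)+(W_p-\ell_p)_+/s.\tag{12}$$

Let $L$ be the smallest power of two with $L\ge16\kappa M^2e^{8M}$, and put
$$Y(p)=\Big(|E_s|-\frac1{Lm}\Big)_++\int v_p.$$
Then $Y(p)\le1$ and $\mathrm{pen}(p)\le Y(p)+\ell_p/s$.

**Lemma 6.2.** *If $\Phi^*(u)>0$ and $m\le s\le\max(m,n\Phi^*(u)/2)$, then*
$$\mathbb E^{1/4}\Big[\Big(Y(m,s)-\frac1{Ls}\Big)_+^4\Big]\le C\Big\{\Big(u-\frac1{Lm}\Big)_++\frac mn\int_u^1\frac{dy}{\Phi^*(y)}\Big\}.$$

*Proof.* Choose $G\subset A$ with $|G|=u$ and $\{\Phi<\Phi^*(u)\}\subset G\subset\{\Phi\le\Phi^*(u)\}$. Then $\int_{A\setminus G}1/\Phi=\int_u^11/\Phi^*$. Put $q=n\Phi$. Outside $G$,
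$$\mathbf 1_{\{O<s\}}+v_p\le\mathbf 1_{\{O<q/2\}}+2m/q.$$
Indeed, the left side is at most $1$. It equals $m/O$ if $O\ge s$. If $q/2\le O<s$, then necessarily $s=m$, so that $2m/q\ge1$.

Also $\int_Gv_p\le um/s\le(u-\frac1{Lm})_++\frac1{Ls}$. Therefore
$$Y(m,s)-\frac1{Ls}\le2\Big(u-\frac1{Lm}\Big)_++\int_{A\setminus G}\Big(\mathbf 1_{\{O<q/2\}}+\frac{2m}q\Big).$$
Chernoff's bound gives $\mathbb P(O<q/2)^{1/4}\le e^{-q/32}\le32/q$. Minkowski's integral inequality concludes. $\square$

### 6.3. A pathwise bound.

Let $\mathcal P$ be any finite family with weights $\ell_p\ge1$, and set
$$\zeta=\max_{p\in\mathcal P}(W_p-\ell_p)_+,\qquad\xi=\max_{p=(m,s)\in\mathcal P}(W_p-\ell_p)_+/s.$$

**Proposition 6.1.** *We have $\|\hat g-g\|^2\le C(1+\zeta)^2$. Moreover, there is a numerical constant $k$ such that, for every $p=(m,s)\in\mathcal P$ with $m\ge L$,*
$$\|\hat g-g\|^2\le C(1+\zeta)^k\,\mathcal E,\qquad\mathcal E=\|g-g_m\|^2+Y(p)+\ell_p/s+\xi.$$

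*Proof. Step 1: $\hat K$ is not too large.* Let $p$ be any index of $\mathcal P$, and let $t\in T_m$ be nonnegative. Then $\|t\|^2\le\int t$ and $1/s\le\mathrm{pen}(p)$. By (12),
$$\int t\,d\hat\Lambda_s\le(M+M_1+\zeta)\Big(\int t+\mathrm{pen}(p)\Big).$$
So $\hat K\le C(1+\zeta)$, which gives the first claim.

Now fix $p$ with $m\ge L$. We write $\bar{\mathcal E}$ for any quantity of the form $C\hat K^k\mathcal E$ with $k$ numerical. It remains to show that $\|\hat g-g\|^2\le\bar{\mathcal E}$.

*Step 2: $\hat K$ is not too small.* Let $U=\{P_mg>\hat K_0+3\}$ and $t=P_m\mathbf 1_U$. By (S2),
$$0\le t\le1\wedge\kappa m|U|,\qquad\|t\|^2\le\int t=|U|.$$
Since $P_m$ is symmetric and $g\le\lambda$,
$$(\hat K_0+3)|U|\le\int tg\le\int_{E_s}t\lambda+\int t\,d\hat\Lambda_s-\nu_s(t).$$
We bound the three terms on the right.

* The first is at most $M(|E_s|-\frac1{Lm})_++M\kappa|U|/L\le M\mathcal E+|U|$.
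* The second is at most $\hat K_0(|U|+\mathcal E)$, by definition of $\hat K_0$.
* The third is at most $|U|+M_1^2\mathcal E$, by (12) applied to $t/M_1$.

Hence $|U|\le\bar{\mathcal E}$. Outside $U$, (S3) gives $Q_mg\le\hat K$. Thus
$$\|(g-\hat K)_+\|^2\le\|g-Q_mg\|^2+M^2|U|\le\bar{\mathcal E}.\tag{13}$$

*Step 3: The criterion has a small minimum.* For $\gamma\in\mathcal C$, put $\Delta=\gamma-g$ and $\Theta=\Delta+\iota\lambda I\Delta$. Then $\lambda B_\gamma=\gamma-\Theta$. For any index $p'=(m',s')\in\mathcal P$, any $t\in T_{m'}$ and any $\rho\in\mathcal W$,
$$\int t\rho\,(B_\gamma\,d\hat\Lambda_{s'}-\gamma J_{s'}\,dx)=\nu_{s'}(t\rho B_\gamma)-\int t\rho J_{s'}\Theta,\tag{14}$$
and $\rho B_\gamma\in\mathcal W$.

Take $\gamma=g\wedge\hat K$, which belongs to $\mathcal C$. By (13), $\|\Theta\|^2\le\bar{\mathcal E}$ and $\mathrm{cost}(\gamma)\le\bar{\mathcal E}$. By (11) and $\lambda B_\gamma\le\hat K+|\Theta|$, the quantity (14) is at most
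$$\Big(\hat K+\frac\kappa2\Big)\|t\|^2+2\hat K\int v_{p'}+2\int(|t|+v_{p'})|\Theta|+\frac{\ell_{p'}}{s'}+\xi.$$
The third term is at most $\|t\|^2+\int v_{p'}+2\|\Theta\|^2$. Since $\hat K\ge3\kappa$, we get $\mathrm{fit}(\gamma)\le\xi+2\|\Theta\|^2$. Therefore
$$\mathrm{fit}(\hat g)+\mathrm{cost}(\hat g)\le\bar{\mathcal E}.\tag{15}$$

*Step 4: Recovery of the discarded ages.* From now on, $\Delta$ and $\Theta$ refer to $\gamma=\hat g$. Compare $p$ with an index attaining $\mathrm{cost}(\hat g)$, and let $p'=(m',s')$ be the one with the larger first coordinate. Then $m'\ge L$.

Put $\bar\Delta=Q_{m'}\Delta$, $\omega=J_{s'}\bar\Delta$ and $K_1=3\hat K+M_1$. By (15), (S3) and the nesting of the spaces,
$$\mathrm{pen}(p')\le\bar{\mathcal E},\qquad\|\Delta-\bar\Delta\|^2\le\bar{\mathcal E},\qquad\|\bar\Delta\|_\infty\le\kappa K_1.\tag{16}$$

Split $E_{s'}$ into a set of measure at most $1/(2\kappa m')$ and a set of measure at most $\mathrm{pen}(p')$. The integral of $\bar\Delta^2$ over the first is at most $\|\bar\Delta\|^2/2$, by (S1). Over the second it is at most $\bar{\mathcal E}$, by (16). With the Cauchy–Schwarz inequality, this yields
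$$\|\bar\Delta\|^2\le2\|\omega\|^2+\bar{\mathcal E},\qquad\int_{E_{s'}}|\bar\Delta|\le\frac{\|\omega\|}{\sqrt L}+\bar{\mathcal E}^{1/2}.\tag{17}$$

*Step 5: Control of the propagated error.* Let $\rho(x)=e^{-4Mx}$. The function $\sqrt\rho\,I\omega$ is the convolution of $\sqrt\rho\,\omega$ with $e^{-2Mx}\mathbf 1_{\{x\ge0\}}$. Young's inequality gives $\|\sqrt\rho\,I\omega\|\le\|\sqrt\rho\,\omega\|/(2M)$. Hence
$$\int\rho\,\omega\,(\omega+\iota\lambda I\omega)\ge\tfrac12e^{-4M}\|\omega\|^2.$$

Outside $E_{s'}$, the difference $\Theta-(\omega+\iota\lambda I\omega)$ equals $\Delta-\bar\Delta+\iota\lambda I(\Delta-\omega)$. By (16) and (17), the norm of this function is at most $M\|\omega\|/\sqrt L+\bar{\mathcal E}^{1/2}$. Since $M/\sqrt L\le e^{-4M}/4$, we obtain
$$\int\rho\,\omega\,\Theta\ge\tfrac14e^{-4M}\|\omega\|^2-\|\omega\|\bar{\mathcal E}^{1/2}\ge c_0\|\bar\Delta\|^2-\bar{\mathcal E},\qquad c_0=\frac{e^{-4M}}{16}.$$

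Now let $\eta=c_0/(\kappa K_1)$ and $t=-\eta\bar\Delta\in T_{m'}$. By (14), (12) and the definition of $\mathrm{fit}$,
$$\eta\int\rho\,\omega\,\Theta\le\mathrm{fit}(\hat g)+K_1\big(\eta^2\|\bar\Delta\|^2+\mathrm{pen}(p')\big)+\xi.$$
Dividing by $\eta$ gives $c_0\|\bar\Delta\|^2\le(c_0/\kappa)\|\bar\Delta\|^2+\bar{\mathcal E}$. Thus $\|\bar\Delta\|^2\le\bar{\mathcal E}$, and (16) gives $\|\Delta\|^2\le\bar{\mathcal E}$. $\square$

### 6.4. Proofs of Theorem 3.1 and Corollary 3.1.

For the family (3), geometric sums give $\sum_pe^{-\ell_p}\le1$ and $2\sum_pe^{-\ell_p}s^{-2}\le n^{-2}$. Hence
$$\mathbb P(\zeta>z)\le e^{-z},\qquad\mathbb E\xi^2\le n^{-2}.$$
Proposition 6.1 then gives $\mathbb E\|\hat g-g\|^2\le C$.

Set $c=1/(2L^2)$. Fix $m$ and $u$ with $\Phi^*(u)>0$, since otherwise (4) is trivial. Let $m'$ be the power of two in $[Lm,2Lm)$.

If $m'>n$, the braces in (4) are at least $(u-c)_++(1-u)/(2L)\ge1/(4L)$, and the bound by $C$ suffices.

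If $m'\le n$, let $s$ be the largest power of two not exceeding $\max(m',n\Phi^*(u)/2)$. Then $p=(m',s)\in\mathcal P$, and
$$s\ge\frac{n\Phi^*(u)}4,\qquad\frac{m'n}s\le n\wedge\frac{8Lm}{\Phi^*(u)},\qquad\frac1{Lm'}\ge\frac cm.$$
So $\ell_p/s$, $1/s$ and $1/n$ are each at most $C$ times the last term of (4). Proposition 6.1 and the Cauchy–Schwarz inequality give
$$\mathbb E\|\hat g-g\|^2\le C\big(\|g-g_m\|^2+\mathbb E^{1/2}[Y(p)^2]+\ell_p/s+1/n\big).$$
Lemma 6.2 now yields (4).

For the corollary, take $u=c/m$ and $b=\Phi^*(u)$. By monotonicity, $u\,b^{-1}\ln(e/b)\le\mathcal I$. Also $1+\ln(m/b)\le mb+2\ln(e/b)$ and $\mathcal I\ge1$. Hence the last two terms of (4) are at most $C\mathcal Im/n$. $\square$

### 6.5. Proof of Theorem 4.1.

*Proof of 1).* Consider a pair $(m,u)$ in (6), and let $c$ be the constant of Theorem 3.1. If $cm\ge1$, apply (4) to $(\lfloor cm\rfloor,u)$ and use (5). Otherwise $m^{-2\alpha}\ge c^{2\alpha}$, and the bound by $C$ suffices.

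*Proof of 2).* For each power of two $m\ge L$, let $s_m=m^{1\vee2\alpha}$. Let $\hat g^{(m)}$ be the estimator built from the single index $(m,s_m)$ with weight $1$.

Let $\hat m$ be the largest such $m$ with $Y(m,s_m)\le m^{-2\alpha}$, and $\hat m=L$ if there is none. It is finite, because $Y(m,s_m)\to1$ as $m\to\infty$. Put $\check g=\hat g^{(\hat m)}$.

On $\{\hat m=m\}$ we have $Y(m,s_m)\le L^{2\alpha}m^{-2\alpha}$. There, Proposition 6.1 bounds the loss by $C(1+W_{(m,s_m)})^{k+1}m^{-2\alpha}$. Hence
$$\mathbb E\|\check g-g\|^2\le C\sum_mm^{-2\alpha}\,\mathbb P(\hat m=m)^{1/2},$$
where the sum runs over powers of two. This settles the case $r_n(\alpha,1)=1$.

Otherwise, by (5), there are $r\le Cr_n(\alpha,1)$ and a pair $(m_1,u)$ for which the braces of (6), with $\ell=1$ and the true $\Phi$, are at most $r$. Then $m_1\ge r^{-1/(2\alpha)}$ and $n\Phi^*(u)\ge1/r$.

Put $m_*=(2r)^{-1/(2\alpha)}/L$. For $m\le m_*$ we have $Lm\le m_1$ and $m^{2\alpha}\le n\Phi^*(u)/2$. Lemma 6.2 and Markov's inequality give
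$$\mathbb P\big(Y(m,s_m)>m^{-2\alpha}\big)\le C(rm^{2\alpha})^4.$$
The event $\{\hat m=m\}$ implies $Y(2m,s_{2m})>(2m)^{-2\alpha}$. So the risk is at most
$$C\sum_{2m\le m_*}r^2m^{2\alpha}+C\sum_{2m>m_*}m^{-2\alpha}\le Cr.$$

*Proof of 3).* Put
$$r=r_n(\alpha,\ell),\qquad m=\lceil(2/r)^{1/(2\alpha)}\rceil,\qquad h=\frac1{3Nm},\qquad q_j=n\Phi_0^*(j/m).$$

*Step 1: Cells with low exposure.* Divide $A$ into closed cells of length $h$. Label them $A_1,A_2,\dots$ so that $b_j=\sup_{A_j}\Phi_0$ is nondecreasing. We claim that
$$nb_j\le Nq_j,\qquad1\le j\le m.\tag{18}$$

The set $\{\Phi_0\le q_j/n\}$ has measure at least $j/m$. Cut $A$ into $N$ disjoint intervals of length $1/N$, and take the convex hull of this set within each. By (7), $\Phi_0\le Nq_j/n$ on these hulls. An interval of length $y$ contains at least $y/h-2$ cells. The hulls therefore contain at least $3Nj-2N\ge j$ cells, which proves (18).

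*Step 2: Perturbations.* Fix a smooth function $\phi$ with compact support in $(0,1)$, $\int\phi=0$ and $\|\phi\|=1$. Let $\phi_j$ be its rescaling to $A_j$ with $\|\phi_j\|=1$. For a small constant $c_1>0$, consider
$$g=g^0+\sum_{j\le m}\theta_j\phi_j,\qquad\theta_j^2\le\frac{6c_1}m,\qquad\sum_j\theta_j^2\le c_1r.\tag{19}$$

For $c_1$ small, $|g-g^0|\le1/4$. Also $\bar F=\bar F_0$ outside the interiors of the cells. In both problems it follows that $1/4\le\lambda\le3/2$ on $A$ and $\bar F_0/2\le\bar F\le2\bar F_0$.

Let $d=\lceil\alpha\rceil$ in case [T]. For $\gamma=g-g^0$, Jackson's inequality $\|\gamma-\gamma_i\|\le Ci^{-d}\|\gamma^{(d)}\|$ gives, for all $i\ge1$,
$$\|g-g_i\|\le C\|\gamma\|\min(1,(ih)^{-d})\le C\sqrt{c_1r}\,(ih)^{-\alpha}\le C\sqrt{c_1}\,i^{-\alpha}.$$
So $g\in\mathcal G$ for $c_1$ small.

*Step 3: Information bound.* Let $g,g'$ be of the form (19), with $g'-g=\sum_j\vartheta_j\phi_j$. On $A_j$,
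$$|\bar F'-\bar F|\le|\vartheta_j|\sqrt h,\qquad\int_{A_j}(\lambda'-\lambda)^2\le C\vartheta_j^2.$$
Given the birth date, the likelihood ratio of one observation is
$$\mathcal L=\Big(\frac{\lambda'}\lambda(Z)\Big)^\delta\exp\Big(-\int_a^Z(\lambda'-\lambda)\Big).$$
It satisfies $|\mathcal L-1|\le C\big(\delta|\lambda'-\lambda|(Z)+\int_a^Z|\lambda'-\lambda|\big)$. Since $\lambda'=\lambda$ outside $A$, Lemma 2.1, the Cauchy–Schwarz inequality and (5) give
$$\mathbb E_g(\mathcal L-1)^2\le C\int(\lambda'-\lambda)^2\Phi_0\le C\sum_j\vartheta_j^2b_j.$$

*For unknown bias*, pair each $g$ with the birth intensity $\varphi(\sigma)(\bar F_0/\bar F)(a(\sigma))$, the ratio being $1$ when $a(\sigma)>1$. This intensity lies between $\varphi/2$ and $2\varphi$, and it equals $\varphi$ for $g=g^0$. The law of the observed birth date is then the same for all $g$, so $\mathcal L$ is the full likelihood ratio. By (18), the $\chi^2$ divergence for one observation satisfies
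$$n\chi^2(g',g)\le C\sum_j\vartheta_j^2q_j.\tag{20}$$

*For known bias*, $\mathcal L$ is multiplied by $(\bar F'/\bar F)(a)$ divided by its mean. This factor is bounded, and its variance is at most $C\sum_j\vartheta_j^2\,h\,w(A_j)/\mu_0$, where $w(A_j)$ is the increment of $w$ over $A_j$. So (20) still holds provided
$$h\,w(A_j)/\mu_0\le Cb_j\quad\text{for all }j.\tag{21}$$
Under (8), parts 2) and 3) of Lemma 2.1 give $w(A_j)/\mu_0\le Nb_j/2$, and (21) follows.

*Step 4: Conclusion.* Let $k=\lceil mr/6\rceil\le m$, and use the pair $(m,k/m)$ in (6). Since $m^{-2\alpha}\le r/2$ and $(k-1)/m<r/6$,
$$\sum_{j=k}^m\frac1{q_j}+\frac\ell{q_k}\ge\frac r3.$$

Suppose first that the sum is at least $r/6$. Then $\sum_{j\le m}\min(1/m,1/q_j)\ge r/6$. Indeed, if $q_k\le m$ the first $k$ terms suffice, and otherwise the terms $j\ge k$ suffice. Choose $\theta_j^2\le c_1\min(1/m,1/q_j)$ with $\sum_j\theta_j^2=c_1r/6$, and consider all sign patterns.

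By (20), for $c_1$ small, changing one sign changes the law of the sample by at most $1/2$ in total variation. Under uniformly random signs, any estimator therefore errs on each sign with probability at least $1/4$ (Assouad's argument). Its maximal risk is at least $c_1r/24$.

Suppose now that $\ell/q_k\ge r/6$. We use the two-point argument of Lepski (1990) and Brown & Low (1996). Take $\theta_j^2=c_1r/k$ for $j\le k$ and $\theta_j=0$ otherwise. This satisfies (19), and $\|g-g^0\|^2=c_1r$. For $c_1$ small, (20) gives $n\chi^2(g,g^0)\le\ell$. The likelihood ratio of the sample thus has second moment at most $e^\ell$ under $\mathbb P_0$.

Let $\Omega=\{\|\tilde g-g^0\|^2\ge c_1r/4\}$ and $x=e^\ell\,\mathbb P_0(\Omega)$. By the Cauchy–Schwarz inequality, $\mathbb P_g(\Omega)\le\sqrt x$. Hence
$$\mathbb E_g\|\tilde g-g\|^2+e^\ell\,\mathbb E_0\|\tilde g-g^0\|^2\ge\frac{c_1r}4\,(1-\sqrt x+x)\ge\frac{3c_1r}{16}.\qquad\square$$

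### 6.6. Proofs of Corollary 4.1 and Proposition 5.1.

If the braces in (6) are at most $r$, then
$$m\ge r^{-1/(2\alpha)},\qquad u\le r+r^{1/(2\alpha)}.\tag{22}$$

*Proof of Corollary 4.1.* Suppose the two conditions hold, and take $u=c/m$ in (4). By (5), $1/\Phi^*(u)\le Cm/\ln(em)$. Both variance terms are then at most $Cm/n$.

Conversely, suppose (1) holds uniformly, and take $\alpha=R=1$. The maximal risk is then $O(n^{-2/3})$, and the risk at $g^0$ is $O(\sqrt{\ln n}/n)$. Part 3) of Theorem 4.1 with $\ell=\frac14\ln n$ gives $r_n(1,\ell)\le Cn^{-2/3}$ for large $n$. By (22), there are $u_n\le Cn^{-1/3}$ with
$$\int_{u_n}^1\frac{dy}{\Phi_0^*(y)}\le C,\qquad\Phi_0^*(u_n)\ge\frac{n^{-1/3}\ln n}C.$$
The first bound gives the integrability of $1/\Phi_0$. The second holds for all large $n$ and $\Phi_0^*$ is nondecreasing, which gives the other condition. $\square$

*Proof of Proposition 5.1.* Since $\bar H(1)w\le\Psi\le w$ on $A$, we have $\Phi_0^*(u)\asymp u^\beta$. The constraints (22) are attained, up to constants, by $m=\lceil r^{-1/(2\alpha)}\rceil$ and $u=r\vee(1/m)$. So the order of $r_n(\alpha,\ell)$ is obtained by solving
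$$nr\asymp r^{-1/(2\alpha)}\int_u^1y^{-\beta}\,dy+\ell u^{-\beta},\qquad u\asymp r\vee r^{1/(2\alpha)}.$$
For $r$ polynomially small in $n$, the right side has, in the four cases, the respective orders
$$r^{-1/(2\alpha)},\qquad r^{-1/(2\alpha)}\ln n,\qquad r^{1-\beta-1/(2\alpha)},\qquad\ell\,r^{-\beta/(2\alpha)}.$$
Solving for $r$ gives the result. $\square$

### 6.7. Proof of Theorem 5.1.

*Step 1: Unknown bias.* Here $\Psi(x)=x\wedge\varepsilon$. Thus $\Phi_0^*(u)\asymp u\wedge\varepsilon$, and (7) holds with $N=2$ for every $\varepsilon$. By Theorem 4.1, the minimax risk is of order $r_n(\alpha,1)$, uniformly in $\varepsilon$.

We apply (10) with $q=Cn\varepsilon$. Since $\Phi_0^*(u)\le Cu$, the computation for $\beta=1$ in Proposition 5.1 also gives a lower bound. Together they yield $r_n(\alpha,1)\ge r_{n,\varepsilon}/C$.

In the other direction, the choice $u=1/m$ gives
$$r_n(\alpha,\ell)\le C\Big(m^{-2\alpha}+\frac mn\Big(\frac1\varepsilon+\ln m+\ell\Big)+\frac\ell{n\varepsilon}\Big).$$
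If $r_{n,\varepsilon}<1$, take $m=\lceil r_{n,\varepsilon}^{-1/(2\alpha)}\rceil$. For $\ell=1$ the bound is $Cr_{n,\varepsilon}$. The same is true for $\ell=1+\ln n$ when $n\varepsilon\ge(\ln n)^{2\alpha+1}$, because then $\ell\le Cm$. If $r_{n,\varepsilon}=1$, these upper bounds are trivial.

*Step 2: Known bias, lower bound.* Let $\varepsilon_n=n^{-2/(2\alpha+3)}$, and suppose $\varepsilon\ge\varepsilon_n$. In the proof of part 3) of Theorem 4.1 with $\ell=1$, we have
$$h^2\le r_n(\alpha,1)^{1/\alpha}\le C\varepsilon_n,\qquad w(A_j)=h,\qquad\mu_0b_j\ge(h\wedge\varepsilon)/2.$$
So (21) holds, and the minimax risk is at least $r_{n,\varepsilon}/C$.

If $\varepsilon<\varepsilon_n$, the data are a function of those obtained with follow-up $\varepsilon_n$. The minimax risk is then at least of order $r_{n,\varepsilon_n}\asymp n^{-2\alpha/(2\alpha+3)}$.

*Step 3: Known bias, upper bound.* The order $r_{n,\varepsilon}$ is attained by Step 1. It remains to attain $n^{-2\alpha/(2\alpha+3)}$. The ages at entry have density $\bar F/\mu$, with $e^{-M}\le\mu\le2$. We first estimate $\theta=f/\mu$.

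For $m$ a power of two, let $\Sigma_m$ be the space of piecewise polynomials of degree less than $d$ on $m$ equal cells. The distance from $f$ to $\Sigma_m$ is at most $Cm^{-\alpha}$. In case [P], this is the definition of $\mathcal G$. In case [T], take $d>\alpha$. Summing over dyadic frequency blocks gives $\|f_m^{(d)}\|\le Cm^{d-\alpha}$, and Jackson's inequality applied to $f_m$ gives the claim.

Choose $d$ smooth functions with compact support in $(0,1)$ that are biorthogonal to the first $d$ orthonormal Legendre polynomials. Rescale both families to the cells, preserving $\mathbb L^2$ norms. This gives functions $(\chi_j)_{j\le dm}$ and an orthonormal basis $(\psi_j)_{j\le dm}$ of $\Sigma_m$. The operator $\gamma\mapsto\sum_j\langle\gamma,\chi_j\rangle\psi_j$ fixes $\Sigma_m$ and is bounded on $\mathbb L^2$, uniformly in $m$.

Integration by parts gives $\langle\theta,\chi_j\rangle=\mathbb E\chi_j'(a_1)$, and $\mathbb E\chi_j'(a_1)^2\le Cm^2$. Hence
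$$\hat\theta=\sum_j\Big(\frac1n\sum_{i=1}^n\chi_j'(a_i)\Big)\psi_j\qquad\text{satisfies}\qquad\mathbb E\|\hat\theta-\theta\|^2\le C\Big(m^{-2\alpha}+\frac{m^3}n\Big).$$

Finally,
$$\frac1\mu=\mathbb P(a_1\le1)+\int_0^1(1-x)\theta(x)\,dx.$$
Define $1/\hat\mu$ by substituting the empirical frequency and $\hat\theta$ in this formula, and truncating to $[1/2,e^M]$. Then $\hat\mu\hat\theta$ estimates $f$ with risk at most $C(m^{-2\alpha}+m^3/n)$. Taking $m\asymp n^{1/(2\alpha+3)}$ ends the proof. $\square$
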